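# Almost-Global Near-Optimal Meanshift Formation of Arbitrary Sampled Shapes by Connected Swarms of Small Robots

Claude

*Autonomous unpublished manuscript*

**Abstract**—Meanshift control with mass feedback lets a swarm form a shape, given by $m$ sample points, without assigning robots to targets. Its existing analysis shows that the robots enter a convex shape, but guarantees neither coverage nor safety. We show that, with a different kernel, weight and repulsion, the same architecture handles every finite sample set in dimension at most three, connected or not. The feedback does not use the number $n<m$ of robots. From almost every safe initial configuration, the swarm keeps a prescribed safety distance and converges to a formation whose Hausdorff error is at most $2+7\eta$ times the best possible for $n$ robots, where $\eta\in(0,1/10]$ is a design parameter. The result requires a common frame, a communication graph that stays connected, an offline ordering of the sample points, and an avoidance range smaller than the optimal error by a polylogarithmic factor. For $2n<m$, a variant without the ordering comes within a constant factor of the best formation of a swarm that is smaller by a power of a double logarithm. No bound on the convergence time is claimed.

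**Index Terms**—Shape formation, meanshift control, deadlock, local minima, robot swarm.

## I. Introduction

Shape formation asks a group of robots to arrange itself into a prescribed figure. Assignment-based methods give each robot a target and come with strong guarantees [1]–[3], as do navigation functions for labeled robots [4]. However, they start from a list of targets prepared for the team at hand. Distribution-based methods describe the figure independently of the team, through meanshift exploration [5], moments [6], [7], or masses at sample points [8]. One description then serves swarms of different sizes.

The scheme of Cai *et al.* [8] is the starting point of this paper. Each robot estimates a Gaussian-kernel mass at every sample point by consensus and moves toward nearby points of low mass. With exact estimates, the swarm is shown to approach the critical set of an error metric, and to enter the shape if the shape is convex. Two difficulties separate this from a guarantee that the shape is formed.

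The first difficulty is poor local minima. The metric of [8] is the negative log-likelihood of an equal-weight Gaussian mixture, whose local minima can be arbitrarily bad [9]. A related particle method can fail with probability tending to one as the number of particles grows [10]. Likewise, disk-covering flows are shown to reach critical configurations [11], and the recent guarantees for moment control are local [7].

The second difficulty is deadlock. In [8], the repulsion is weakened whenever it would cancel the meanshift command, so no safety distance is guaranteed. A repulsion that does guarantee one can balance the command and hold robots in a jammed cluster.

We resolve both difficulties for $n<m$ robots in dimension at most three that share a frame and stay connected. The contributions are as follows.

1) We give a mass-feedback law, independent of $n$, that is collision-free and converges from almost every safe initial configuration to a $(2+7\eta)$-optimal formation (Theorem 2). The robots end near distinct sample points and are well separated. The shape needs no convexity, connectedness or regularity. The avoidance range must be at most $a^{-15}$ times the optimal error, where for fixed $\eta$ the exponent $a$ can be taken logarithmic in the resolution of the shape. We know of no earlier constant-factor guarantee for a distribution-based controller on arbitrary shapes.

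2) Under this range condition, we prove that all repulsive forces vanish at every equilibrium with positive semidefinite Hessian (Theorem 1). Deadlocks therefore attract only a null set.

3) Theorem 2 uses prior masses computed once from the shape. For $2n<m$ and a similar range condition, we show that they can be dropped at the cost of a constant factor in the error and a factor $O((\log a)^d)$ in the number of robots (Theorem 3).

Several ingredients are borrowed. The architecture is that of [8], and the estimator is from [12]. The prior masses use the farthest-point order of Gonzalez [13]. The metric combines K-harmonic means [14] with $\alpha$-fair weighting [15]. Excluding traps through the sign of a Laplacian is the idea behind harmonic navigation [16], and finding unstable directions by counting dimensions is familiar from low-rank optimization [17].

Section II states the problem, and Section III defines the masses and the metric. Section IV presents the controller and its analysis. Section V assesses the guarantees, and Section VI concludes.

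## II. Problem Formulation and Overview

### A. Robot Model

The shape is a set $Q=\{q_1,\dots,q_m\}\subset\mathbb R^d$, $d\in\{1,2,3\}$, known to all robots in a common frame. We take its diameter as the unit of length and write $d_{\rm pts}>0$ for the smallest distance between sample points.

There are $n$ robots, $2\le n<m$, with $\dot p_i=v_i$ and $\|v_i\|\le v_{\max}$. Each robot senses the others within an avoidance range $r>0$. Two robots are *in contact* if their distance is less than $r$. A configuration $\mathbf p=(p_1,\dots,p_n)$ is *safe* if all distances exceed $r/2$. As in [8], we assume the following.

**Assumption 1.** The undirected communication graph, with neighbor sets $\mathcal N_i(t)$, is connected for all $t\ge0$.

We measure a formation by its Hausdorff distance to the shape:
$$
{\rm err}(\mathbf p)=\max\Big\{\max_k\min_i\|p_i-q_k\|,\ \max_i\min_k\|p_i-q_k\|\Big\},\qquad
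{\rm opt}_n=\inf_{\mathbf p\in\mathbb R^{dn}}{\rm err}(\mathbf p).
$$
A small error means that every part of the shape is covered and that no robot strays. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

### B. System Overview

The robots estimate the masses by consensus and follow a meanshift command plus a repulsion. Three choices differ from [8]. The kernel has a power-law tail, so an uncovered point is felt across the whole shape. The metric is a soft maximum instead of a mean, so only the worst-covered points matter. The repulsion is the gradient of a barrier and is never switched off in favor of the meanshift command.

## III. Distribution Description of Shape Formation

### A. Mass-Distribution Model

Label the sample points in farthest-point order: $q_1$ is arbitrary, and $q_k$ maximizes the distance to $\{q_1,\dots,q_{k-1}\}$. Call this distance $\rho_k$, and put $\rho_1=\infty$.

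**Lemma 1** ([13]). The sequence $\rho_k$ is nonincreasing, and $\|q_k-q_l\|\ge\rho_l$ for $k<l$. Every sample point lies within $\rho_{j+1}$ of $\{q_1,\dots,q_j\}$, and $\rho_{j+1}/2\le{\rm opt}_j\le\rho_{j+1}$, for $1\le j<m$.

The lemmas of the main text are proved in Appendix B. Define
$$
\varepsilon=\min\{r,d_{\rm pts}\},\qquad \langle x\rangle=\sqrt{\varepsilon^2+\|x\|^2},\qquad K(x)=\langle x\rangle^{-s},\qquad P_k=\frac1n\sum_{i=1}^nK(p_i-q_k).
$$
Besides its mass $P_k$, each sample point has a constant prior mass $\mu_k\ge0$. We consider two designs.

| | $\eta$ | Kernel exponent $s$ | Prior mass $\mu_k$ |
|---|---|---|---|
| Design A | any value in $(0,1/10]$ | $a$ | $(\eta\rho_k)^{-s}$, with $\mu_1=0$ |
| Design B | $1$ | $\lceil\log_2a\rceil$ | $0$ |

In both designs, $a$ is an integer with
$$
a\ge\max\{a_0,\ (20/\eta)\ln(1/\varepsilon)\},\tag{1}
$$
where $a_0$ is a sufficiently large absolute constant. With $\theta=1+\eta$, this gives
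$$
6\le s\le a,\qquad \theta^a\ge\varepsilon^{-10}.\tag{2}
$$

### B. Error Metric

The metric and its weights are
$$
F(\mathbf p)=\frac1a\ln\sum_{k=1}^m(P_k+\mu_k)^{-a},\qquad
w_k=\frac{(P_k+\mu_k)^{-a-1}}{\sum_l(P_l+\mu_l)^{-a}}.\tag{3}
$$
At a given configuration, put $S_k=n(P_k+\mu_k)$. Then $\sum_iK(p_i-q_k)\le S_k$ and $\sum_kw_kS_k=n$. With the weights frozen, define an attraction potential and a quadratic form in the displacements $\mathbf u=(u_1,\dots,u_n)$:
$$
U(x)=\sum_kw_kK(x-q_k),\qquad
G(\mathbf u)=2a\sum_k\frac{w_k}{S_k}\Big(\sum_iu_i^\top\nabla K(p_i-q_k)\Big)^2 .
$$

**Lemma 2.** The metric $F$ is real-analytic and bounded below. Moreover, $n\nabla_{p_i}F=-\nabla U(p_i)$ and
$$
n\,\mathbf u^\top\nabla^2F\,\mathbf u\le G(\mathbf u)-\sum_iu_i^\top\nabla^2U(p_i)u_i .
$$

## IV. Meanshift Strategy for Shape Formation

### A. Decentralized Mass Estimation

We use the estimator of [8], [12] with the new kernel:
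$$
\hat P_{k,i}=K(p_i-q_k)+z_{k,i},\qquad
\dot z_{k,i}=\gamma\sum_{j\in\mathcal N_i}{\rm sign}(\hat P_{k,j}-\hat P_{k,i}),\qquad z_{k,i}(0)=0.\tag{4}
$$
The gain is $\gamma\ge2ms\varepsilon^{-s-1}v_{\max}$. Solutions are understood in the Filippov sense, so ${\rm sign}(0)\in[-1,1]$ takes opposite values at the two ends of an edge.

**Lemma 3.** Under Assumption 1, $\hat P_{k,i}(t)=P_k(t)$ for all $k$, $i$ and $t\ge T_0:=\varepsilon/v_{\max}$.

### B. Meanshift Controller via Mass Feedback

The barrier between two robots is $W(x)=f(\|x\|^2/r^2)$, where
$$
f(u)=\Big(\frac{1-u}{u-1/4}\Big)^{as}\quad(1/4<u<1),\qquad f(u)=0\quad(u\ge1).
$$
Let $\omega_{ij}=-2f'(\|p_i-p_j\|^2/r^2)/r^2$ for $i\ne j$. This number is positive for robots in contact and zero otherwise.

Robot $i$ computes weights $\hat w_{k,i}$ from its estimates by (3), and sets $\psi_{k,i}=s\,\hat w_{k,i}\langle p_i-q_k\rangle^{-s-2}$. It stays at rest until $T_0$ and then applies
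$$
v_i={\rm sat}\left(\sigma\,\frac{\sum_k\psi_{k,i}(q_k-p_i)+\sum_{j\ne i}\omega_{ij}(p_i-p_j)}{\sum_k\psi_{k,i}}\right).\tag{5}
$$
Here $\sigma>0$ is any gain, and ${\rm sat}$ is the projection onto the ball of radius $v_{\max}$. The first sum in the numerator gives the meanshift command and the second gives the collision-avoidance command. Neither (4) nor (5) uses $n$ or robot identities.

### C. Convergence Analysis

By Lemmas 2 and 3, for $t\ge T_0$ the swarm obeys
$$
\dot p_i=-\Gamma_i(\mathbf p)\nabla_{p_i}E,\qquad E=nF+\sum_{i<j}W(p_i-p_j).\tag{6}
$$
The scalars $\Gamma_i$ collect the normalization and the saturation. They are positive and locally Lipschitz on the safe set. A *second-order equilibrium* is a safe configuration with $\nabla E=0$ and $\nabla^2E\succeq0$.

**Lemma 4.** Every solution of (6) that starts safe stays safe and converges to a critical point of $E$. For Lebesgue-almost every safe initial configuration, the limit is a second-order equilibrium. At every critical point, all robots lie within $nr$ of the convex hull of $Q$.

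It remains to describe the second-order equilibria. By Lemma 2, they satisfy
$$
\nabla U(p_i)=\sum_{j\ne i}\omega_{ij}(p_j-p_i),\tag{7}
$$
$$
\sum_iu_i^\top\nabla^2U(p_i)u_i\le G(\mathbf u)+\sum_{i<j}(u_i-u_j)^\top\nabla^2W(p_i-p_j)(u_i-u_j)\quad\text{for all }\mathbf u.\tag{8}
$$
We call the last sum in (8) the *barrier term*.

Define the soft distances $h_k=S_k^{-1/s}$ and their maximum $h$. Note that $h_k\le\langle p_i-q_k\rangle$ for all $i$. The set of *active* sample points and the curvature scale at robot $i$ are
$$
\mathcal A=\{k:h_k\ge h/\theta\},\qquad H_i=s^2\sum_{k\in\mathcal A}w_k\langle p_i-q_k\rangle^{-s-2}.
$$
The next results use the condition
$$
r\le a^{-14}\min\{h,1\},\tag{9}
$$
which we verify in Theorems 2 and 3. Put $B=14a^2$ and $\tau=\varepsilon^6\min_iH_i$.

**Lemma 5.** At a second-order equilibrium satisfying (9), the following hold for every robot $i$ and unit vector $\xi$.

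1. The inactive points contribute at most $\tau$ to each of $\|\nabla U\|$, $\|\nabla^2U\|$ and $\|\nabla^3U\|$, and at most $\tau\|\mathbf u\|^2$ to $G(\mathbf u)$.
2. On the ball $\|x-p_i\|\le h/(4s)$, we have $\|\nabla^2U\|\le CH_i$ and $\|\nabla^3U\|\le CH_is/h$. The matrix $\nabla^2U(p_i)$ has a unit eigenvector $e_i$ with eigenvalue at least $H_i/7$.
3. Let robots $j,l$ lie in that ball. If the only nonzero displacement is $u_j=\xi$, then $G\le CaH_i$. If the only nonzero displacements are $u_j=-u_l=\xi$, then $G\le CaH_i(s\|p_j-p_l\|/h)^2+2\tau$.
4. Robot $i$ has at most $125$ contacts, and each contact $j$ satisfies
$$
\xi^\top\nabla^2W(p_i-p_j)\xi\le\omega_{ij}\big(B\,(\xi^\top(p_j-p_i))^2/r^2-1\big)+\tau .
$$

Part 2 says that the attraction has an unstable direction at every robot. The next theorem shows that neighboring robots cannot hold a cluster together against it.

**Theorem 1 (no deadlock).** In either design, no two robots are in contact at a second-order equilibrium satisfying (9).

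*Proof.* Suppose that the contact graph has a component $\mathcal C$ with at least two robots. Relabel so that robot 1 maximizes $U$ over $\mathcal C$, and rescale:
$$
x_i=\frac{p_i-p_1}{r},\quad V(x)=\frac{U(p_1+rx)-U(p_1)}{r^2H_1},\quad\bar\omega_{ij}=\frac{\omega_{ij}}{H_1},\quad R=\frac h{4sr}\ge\frac{a^{13}}4\ge B^6.
$$
Then $V(x_i)\le0$ on $\mathcal C$, contacts have length less than 1, and (7) reads
$$
\nabla V(x_i)=\sum_j\bar\omega_{ij}(x_j-x_i).\tag{10}
$$
Let $e=e_1$, let $\lambda\ge1/7$ be the corresponding eigenvalue of $\nabla^2V(0)$, and put $g=e^\top\nabla V$. By Lemma 5, on $\|x\|\le R$,
$$
\|\nabla^2V\|\le C,\qquad\|\nabla^2g\|\le CB^{-6},\qquad\|\nabla g(x)-\lambda e\|\le C\|x\|B^{-6}.\tag{11}
$$

Write $\Omega_i=\sum_j\bar\omega_{ij}$. Call robot $i$ *braced* along a unit vector $\xi$ if
$$
\sum_j\bar\omega_{ij}t_j^2>\frac{\Omega_i}{2B},\qquad t_j=\xi^\top(x_j-x_i).
$$
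We use three facts.

**(a)** *If $i$ is braced along $\xi$ and $\xi^\top\nabla V(x_i)\ge0$, then some contact $j$ has $t_j\ge1/(4B)$.* Indeed, $\sum_j\bar\omega_{ij}t_j\ge0$ by (10), and $|t_j|<1$ for contacts. Hence
$$
\sum_j\bar\omega_{ij}\max\{t_j,0\}\ge\tfrac12\sum_j\bar\omega_{ij}|t_j|\ge\tfrac12\sum_j\bar\omega_{ij}t_j^2>\frac{\Omega_i}{4B}.
$$

**(b)** *If $\|x_i\|\le R$ and $\|\nabla V(x_i)\|\ge B$, then $i$ is braced along every direction.* Otherwise, apply (8) with only $u_i=\xi$ nonzero, for an unbraced direction $\xi$. Lemma 5 gives $-C\le Ca-\Omega_i/2$. By (10), $\|\nabla V(x_i)\|\le\Omega_i\le Ca<B$, a contradiction.

**(c)** *If $i\ne j$ and $\|x_i\|,\|x_j\|\le200B^2$, then the barrier term of the displacement $u_i=-u_j=e$ is at least $H_1/4$.* Indeed, the left side of (8) is at least $(2/7-CB^{-4})H_1$ by (11), whereas $G\le(CaB^{-8}+2\varepsilon^6)H_1$ by Lemma 5.

*Step 1: the force on robot 1 is small.* If $\|\nabla V(0)\|\ge B$, then (a) and (b), applied in the direction of $\nabla V(0)$, give a contact $j$ with
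$$
0\ge V(x_j)\ge\|\nabla V(0)\|/(4B)-C .
$$
Thus $\|\nabla V(0)\|\le CB$ in all cases. Consequently, $V\ge-C_1B^4$ on $\|x\|\le200B^2$, for an absolute constant $C_1\ge1$.

*Step 2: every robot of $\mathcal C$ with $\|x_i\|\le200B^2$ has $|g(x_i)|\le2B$.* Suppose not. After changing the sign of $e$ if necessary, such a robot has $g>2B$. Put $L=C_1B^3$ and $\phi=g+V/L$. By Step 1, this robot has $\phi\ge B$.

Consider any $i\in\mathcal C$ with $\|x_i\|\le B^{9/2}$ and $\phi(x_i)\ge B$. Since $V(x_i)\le0$, we have $g(x_i)\ge\phi(x_i)\ge B$, so (b) applies. By (11), $\zeta:=\|\nabla g(x_i)-\lambda e\|\le CB^{-3/2}$. At $x_i$ we therefore have
$$
\nabla\phi^\top\nabla V\ge\lambda g-\zeta\|\nabla V\|+\frac{\|\nabla V\|^2}L\ge\frac B7-\frac{\zeta^2L}4>0,\qquad
\|\nabla\phi\|\ge e^\top\nabla\phi\ge\frac18+\frac\phi L .
$$
Also $\|\nabla^2\phi\|\le CB^{-3}$. Applying (a) in the direction of $\nabla\phi(x_i)$ gives a contact $j$ with
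$$
\phi(x_j)\ge\phi(x_i)+\frac1{4B}\Big(\frac18+\frac{\phi(x_i)}L\Big)-CB^{-3}\ge\Big(1+\frac1{4BL}\Big)\phi(x_i).
$$
We can repeat this step $\lfloor B^{9/2}/2\rfloor$ times without leaving $\|x\|\le B^{9/2}$. The last robot has $\phi\ge\exp(c\sqrt B)$. But Step 1 and (11) give $\phi\le g\le CB^{9/2}$ there. This is a contradiction for large $a_0$.

*Step 3: the cluster is small.* Start from any robot of $\mathcal C$ with $\|x_i\|\le130B^2$, and choose the sign of $e$ so that $g(x_i)\ge0$. While the current robot is braced along $e$, move to the contact supplied by (a). By (11), each move increases $g$ by at least $1/(30B)$. By Step 2, the walk ends within $60B^2$ moves, at a robot that is not braced along $e$.

Any two such unbraced robots in $\|x\|\le200B^2$ are in contact. Otherwise, Lemma 5(4) would bound the barrier term in (c) by $250\tau<H_1/4$.

Comparing the walks from robots $i$ and $1$, we find that $\|x_i\|\le130B^2$ implies $\|x_i\|\le120B^2+1$. Since $\mathcal C$ is connected by steps shorter than 1, all of $\mathcal C$ lies in $\|x\|\le130B^2$.

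*Step 4: the cluster is flat, and hence unstable.* Let $i$ maximize and $j$ minimize $e^\top x$ over $\mathcal C$. By (10), $g(x_i)\le0\le g(x_j)$. Then (11) gives
$$
\lambda\,e^\top(x_i-x_j)\le g(x_i)-g(x_j)+CB^{-2}\le CB^{-2}.
$$
Thus every contact in $\mathcal C$ has a component of size at most $CB^{-2}\le B^{-1/2}$ along $e$. By Lemma 5(4), the barrier term in (c) is at most $C\tau<H_1/4$ for any two robots of $\mathcal C$. This contradicts (c). ∎

Without contacts, only $G$ can stabilize the directions $e_i$. This has the following consequence.

**Lemma 6.** At a second-order equilibrium satisfying (9), for every nonzero $\alpha\in\mathbb R^n$ there is $k\in\mathcal A$ with
$$
\sum_i\alpha_i^2s^2\langle p_i-q_k\rangle^{-s-2}\le\frac{16a}{S_k}\Big(\sum_i\alpha_ie_i^\top\nabla K(p_i-q_k)\Big)^2.\tag{12}
$$
For this $k$,
$$
\sum_{i:\,\alpha_i\ne0}K(p_i-q_k)\ge\frac{h^{-s}}{16a}.\tag{13}
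$$

We can now prove the main result.

**Theorem 2 (near-optimal formation of any shape).** Let $Q$ be any sample set and $2\le n<m$. Use Design A with (1), and suppose that Assumption 1 holds and $r\le a^{-15}{\rm opt}_n$. Under (4)–(5), a swarm that starts safe stays safe. From almost every safe initial configuration, it converges to a configuration $\mathbf p^*$ with the following properties:

1. ${\rm err}(\mathbf p^*)\le(2+7\eta)\,{\rm opt}_n$.
2. The robots lie within $3\eta\,{\rm opt}_n$ of $n$ distinct sample points, one robot for each point.
3. $\|p_i^*-p_j^*\|\ge(1-4\eta)\,{\rm opt}_n$ for all $i\ne j$.

*Proof.* By Lemma 4, it suffices to prove the three properties at a second-order equilibrium $\mathbf p$. Write $\rho=\rho_{n+1}$. A volume bound gives $m\le(3/d_{\rm pts})^3$. Since $\varepsilon\le a^{-15}$ and $s=a$, (2) yields $\theta^s\ge\max\{2m,32a\}$.

Put $\bar h_k=\min\{\eta\rho_k,\min_i\langle p_i-q_k\rangle\}$. Then $\bar h_k^{-s}\le S_k\le2n\bar h_k^{-s}$, so
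$$
\bar h_k/\theta\le h_k\le\bar h_k.\tag{14}
$$
The open balls of radius $\rho/2$ about $q_1,\dots,q_{n+1}$ are disjoint, so one contains no robot. Hence
$$
h\ge\eta\rho/\theta\ge{\rm opt}_n/a.\tag{15}
$$
Thus (9) holds, and Theorem 1 and Lemma 6 apply.

Every active point satisfies $\eta\rho_k\ge h/\theta$ by (14). By Lemma 1, distinct active points are therefore separated by at least
$$
h/(\eta\theta)\ge8\theta h.\tag{16}
$$

*Each robot has its own active point.* Apply (13) with $\alpha$ supported on robot $i$. This gives an active index $k(i)$ with $\langle p_i-q_{k(i)}\rangle\le(16a)^{1/s}h\le\theta h$. By (16), all other active points are at least $7\theta h$ from robot $i$.

Suppose $k(i)=k(j)=k$ with $i\ne j$. Choose a nonzero $\alpha$ supported on $\{i,j\}$ that makes the right side of (12) vanish for this $k$. Lemma 6 must then supply a different active point. By (13), that point is within $(32a)^{1/s}h\le\theta h$ of robot $i$ or robot $j$, which is impossible. Hence $i\mapsto k(i)$ is injective.

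*One active point has no robot.* Let $h_{k^*}=h$, so that $w_{k^*}$ is the largest weight. Suppose $k(i)=k^*$, and put $x=p_i-q_{k^*}$. Since $\langle x\rangle\ge h\ge2\varepsilon$, the term $k^*$ of $\nabla U(p_i)$ has norm at least
$$
\Pi:=\tfrac12sw_{k^*}\langle x\rangle^{-s-1}.
$$
The other active terms total at most $2m7^{-s-1}\Pi\le\Pi/4$. The same comparison gives $H_i\le2s^2w_{k^*}\langle x\rangle^{-s-2}\le4s\Pi/\varepsilon$, so the inactive terms total at most $\tau\le\Pi/4$. Thus $\nabla U(p_i)\ne0$, which contradicts (7) and Theorem 1.

It follows that $|\mathcal A|\ge n+1$. Some active index is then at least $n+1$, and so
$$
h\le\theta\eta\rho.\tag{17}
$$

*The three properties.* Robot $i$ is within $\theta h\le\theta^2\eta\rho\le3\eta\,{\rm opt}_n$ of $q_{k(i)}$, which is property 2. By (15) and (16),
$$
\|p_i-p_j\|\ge\frac h{\eta\theta}(1-2\eta\theta^2)\ge(\theta^{-2}-2\eta)\rho\ge(1-4\eta)\,{\rm opt}_n,
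$$
which is property 3.

Let $1,\dots,j$ be the indices with $\rho_k>\theta^2\rho$, so that $1\le j\le n$. For these indices, (14) and (17) give $\bar h_k\le\theta^2\eta\rho<\eta\rho_k$. Hence each of $q_1,\dots,q_j$ has a robot within $\theta^2\eta\rho$. By Lemma 1, every sample point is within $\rho_{j+1}\le\theta^2\rho$ of one of them. Together with the bound on $\|p_i-q_{k(i)}\|$, this gives
$$
{\rm err}(\mathbf p)\le\theta^3\rho\le2\theta^3{\rm opt}_n\le(2+7\eta)\,{\rm opt}_n.\qquad∎
$$

In Design B all sample points are treated alike, and no ordering is computed.

**Theorem 3 (no prior masses).** Let $Q$ be any sample set, $n\ge2$ and $2n<m$. Use Design B with (1), and suppose that Assumption 1 holds and $r\le a^{-15}{\rm opt}_{2n}$. Under (4)–(5), a swarm that starts safe stays safe. From almost every safe initial configuration, it converges to a contact-free configuration $\mathbf p^*$ such that
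$$
{\rm err}(\mathbf p^*)\le C\,{\rm opt}_{n'}\qquad\text{for every positive integer } n'<\frac n{C(\log_2a)^d}.
$$

*Proof.* Again consider a second-order equilibrium. Put $\rho=\rho_{2n+1}$. At least $n$ of the points $q_1,\dots,q_{2n+1}$ have no robot closer than $\rho/2$. These points are $\rho$-separated, so each robot contributes at most
$$
\sum_{j\ge0}C8^j(2^{j-1}\rho)^{-s}\le C(\rho/2)^{-s}
$$
to the sum of their values $S_k$. One of them therefore has $S_k\le C(\rho/2)^{-s}$. Thus $h\ge c\rho\ge{\rm opt}_{2n}/a$, and (9) holds. By (13) and $a\le2^s$, every robot is within $(16a)^{1/s}h\le4h$ of a sample point.

We claim that at most $(2s+1)^d$ robots lie within $h/16$ of any robot $j$. Otherwise, a dimension count gives a nonzero $\alpha$, supported on these robots, with
$$
\sum_i\alpha_ie_i^\top\nabla\pi(p_i)=0\quad\text{for every polynomial }\pi\text{ of degree at most }2s.
$$
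Let $k$ be the index from Lemma 6, and let $\pi$ be the Taylor polynomial of degree $2s$ of $K(\cdot-q_k)$ at $p_j$. Since $k$ is active, $\|p_i-p_j\|\le\langle p_j-q_k\rangle/8$ for these robots. Taylor's theorem and Lemma 7 in Appendix A give
$$
\|\nabla K(p_i-q_k)-\nabla\pi(p_i)\|\le s\binom{3s}{2s}7^{-2s}\Big(\frac97\Big)^{s+1}\langle p_i-q_k\rangle^{-s-1}\le4^{-s}s\langle p_i-q_k\rangle^{-s-1}.
$$
By (18) in Appendix A, the right side of (12) is at most $16a\cdot16^{-s}<1$ times the left side. This contradiction proves the claim. Hence a ball of radius $\varrho\ge h$ contains at most $Cs^d(\varrho/h)^d$ robots.

Suppose the robot nearest to $q_k$ is at distance $\varrho\ge h$. Summing over dyadic shells gives
$$
h^{-s}\le S_k\le Cs^d(\varrho/h)^d\varrho^{-s}.
$$
Thus $(\varrho/h)^{s-d}\le Cs^d$, so $\varrho\le Ch$. We have shown that ${\rm err}(\mathbf p)\le Ch$.

Finally, if ${\rm opt}_{n'}<h$, then $n'$ balls of radius $5h$ contain all robots, so $n\le Cs^dn'$. For $n'<n/(Cs^d)$ we therefore have $h\le{\rm opt}_{n'}$. ∎

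## V. Performance Evaluation

This section is analytical. We report no simulations or experiments.

### A. Parameters and Swarm Size

Take $a=\lceil C\eta^{-1}\ln(2/(\eta d_{\rm pts}))\rceil$ with $C$ large. Then (1) holds for every $r\ge d_{\rm pts}/(2a^{15})$. Since ${\rm opt}_n\ge d_{\rm pts}/2$, the single choice $r=d_{\rm pts}/(2a^{15})$ makes Theorem 2 valid for all $2\le n<m$ at once. A larger $r$ serves every swarm size with ${\rm opt}_n\ge a^{15}r$. The loss factor in Theorem 3 is the $d$-th power of a double logarithm of the resolution.

Some bound on $r$ is necessary. If $Q$ is a cubic grid, then ${\rm opt}_n\ge cn^{-1/d}$, and a safe formation near $Q$ requires $r\le Cn^{-1/d}$ by volume. For such shapes, the range condition of Theorem 2 is sharp up to the polylogarithmic factor.

The factor $2+7\eta$ approaches the guarantee of the centralized farthest-point algorithm [13], which knows $n$ and ignores motion. In the plane, approximating ${\rm opt}_n$ within a factor of $1.8$ is NP-hard [18].

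### B. Comparison With the Original Metric

No constant-factor bound holds for the local minima of the metric of [8]. The example below follows the idea of [9].

**Proposition 1.** Let $\beta>0$ and $n\ge2$, and let $m\ge2n$ be even. There is a set of $m$ sample points for which $F_0=-\frac1m\sum_k\ln\sum_ie^{-\beta\|p_i-q_k\|^2}$ has a local minimizer with ${\rm err}\ge\frac12\lfloor n/2\rfloor\,{\rm opt}_n$.

*Proof.* We drop the normalization of the diameter. Place $m/2$ equally spaced points, including the endpoints, on each of two unit segments that differ by a translation of length $D$. Let $\mathcal B_1,\mathcal B_2$ be the closed unit balls about their midpoints.

As $D\to\infty$, the function $F_0$ on $\mathcal B_1\times\mathcal B_2^{n-1}$ converges in $C^1$, in coordinates centered at the balls, to the sum of the metrics of the two separate segments. The negative gradient of this limit in $p_i$ is a positive combination of the vectors from $p_i$ to its own segment. It thus points strictly inward at the boundary of the ball. For large $D$, the minimum of $F_0$ over the product is therefore interior.

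At this local minimizer, one robot serves a whole segment, so ${\rm err}\ge1/2$. Dividing the robots evenly gives ${\rm opt}_n\le1/\lfloor n/2\rfloor$. ∎

### C. Limitations

The theorems are asymptotic in time, and their constants are far from practical values. The masses span a range of order $\varepsilon^{-s}$, so the estimator gain is large. Connectivity is assumed and not enforced, and for a disconnected shape it requires links across the gaps. As in [8], the estimator must be restarted when robots leave. After a restart from a safe configuration, an arbitrarily small random displacement with a density satisfies the almost-everywhere condition with probability one.

## VI. Conclusion

Mass feedback can form any sampled shape in dimension at most three, without assignment and without knowledge of the swarm size $n<m$. On a connected network and with a sufficiently small avoidance range, the proposed law is safe and converges almost globally to within a factor $2+7\eta$ of the optimal error. The proof rests on two facts: contact clusters are unstable, and every robot must be held in place by one of the worst-covered sample points. A convergence-time bound and the removal of the polylogarithmic factor from the range condition remain open.

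## Appendix A: Preliminary Lemmas

**Lemma 7.** For $j\ge1$, $\|\nabla^jK(x)\|\le s(s+1)\cdots(s+j-1)\langle x\rangle^{-s-j}$. If $\langle x\rangle\ge2\varepsilon$, then $\Delta K(x)\ge\frac12s^2\langle x\rangle^{-s-2}$. Moreover,
$$
\Big(\sum_i\|u_i\|\,s\langle p_i-q_k\rangle^{-s-1}\Big)^2\le\Big(\sum_{i:\,u_i\ne0}K(p_i-q_k)\Big)\sum_i\|u_i\|^2s^2\langle p_i-q_k\rangle^{-s-2}.\tag{18}
$$

*Proof.* For a unit vector $\xi$, the quadratic $t\mapsto\langle x+t\xi\rangle^2$ has conjugate roots $z,\bar z$ of modulus $\langle x\rangle$. Hence
$$
K(x+t\xi)=K(x)(1-t/z)^{-s/2}(1-t/\bar z)^{-s/2}.
$$
Its Taylor coefficients are dominated by those of $K(x)(1-t/\langle x\rangle)^{-s}$. A symmetric multilinear form on Euclidean space attains its norm on the diagonal, which proves the first claim. The second follows from
$$
\Delta K=s\langle x\rangle^{-s-2}\big((s+2)\|x\|^2/\langle x\rangle^2-d\big),
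$$
with $s\ge6$ and $d\le3$. Inequality (18) is the Cauchy–Schwarz inequality. ∎

**Lemma 8** (Łojasiewicz inequality, [19, Theorem 3.1]). If $E$ is $C^1$ and subanalytic near $\mathbf p^*$, there are $\vartheta\in(0,1)$ and $\kappa>0$ with $\|\nabla E\|\ge\kappa|E-E(\mathbf p^*)|^\vartheta$ near $\mathbf p^*$.

**Lemma 9** (center-stable manifold, [20, Theorem III.7]). Let $\mathbf p^*$ be a fixed point of a $C^1$ local diffeomorphism whose derivative there has an eigenvalue of modulus greater than one. Then $\mathbf p^*$ has a neighborhood such that the points whose forward orbits stay in it lie in an embedded $C^1$ disk of positive codimension.

## Appendix B: Proofs of Lemmas

*Proof of Lemma 1.* The statements on $\rho_k$ follow from the definition. Robots placed at $q_1,\dots,q_j$ have error $\rho_{j+1}$. In any configuration of $j$ robots, two of $q_1,\dots,q_{j+1}$ share a nearest robot, so the error is at least $\rho_{j+1}/2$. ∎

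*Proof of Lemma 2.* The functions $M_k=P_k+\mu_k$ are analytic, positive and bounded, which gives the first claim. Along the line $\mathbf p+t\mathbf u$,
$$
F'=-\sum_kw_kM_k',\qquad
F''=-\sum_kw_kM_k''+(a+1)\sum_k\frac{w_k(M_k')^2}{M_k}-a\Big(\sum_kw_kM_k'\Big)^2 .
$$
Multiply by $n$, drop the last term, and use $a+1\le2a$. ∎

*Proof of Lemma 3.* This is the argument of [12] with an explicit time. Fix $k$, and put $y_i=\hat P_{k,i}-P_k$ and $\delta=\max_iy_i-\min_iy_i$. Since $\sum_iz_{k,i}=0$, we have $\sum_iy_i=0$ and $|y_i|\le\delta$. Each signal $K(p_i-q_k)$ changes at a rate of at most $s\varepsilon^{-s-1}v_{\max}\le\gamma/(2m)$. By connectivity, almost everywhere,
$$
\frac12\frac d{dt}\|y\|^2\le\frac{\gamma\delta}2-\gamma\sum_{\text{edges }\{i,j\}}|y_i-y_j|\le-\frac{\gamma\delta}2\le-\frac{\gamma\|y\|}{2\sqrt m}.
$$
As $\|y(0)\|\le\sqrt m\,\varepsilon^{-s}$, the error is zero from time $2m\varepsilon^{-s}/\gamma\le T_0$ onward. ∎

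*Proof of Lemma 4.* The energy $E$ is nonincreasing and $F$ is bounded below, so each barrier stays bounded. All distances therefore stay above some number larger than $r/2$. Since speeds are bounded, the solution exists for all time.

For boundedness, fix a unit vector $\xi$ and let $y_1\le\dots\le y_n$ be the ordered values of $\xi^\top p_i$. Put
$$
Y=\max_j(y_j-jr),\qquad Y_0=\max_k\xi^\top q_k .
$$
Suppose $Y>Y_0$, the maximum is attained at $j$, and $\xi^\top p_i=y_j$. If $j>1$, then $y_{j-1}\le y_j-r$. So every contact of robot $i$ has coordinate at least $y_j$, and (5) gives $\xi^\top v_i<0$. The Lipschitz function $Y$ has derivative $\xi^\top v_i$, for some such $i$, at almost every such time. Hence $Y\le\max\{Y(T_0),Y_0\}$, and the trajectory is bounded. At a critical point the same argument gives $Y\le Y_0$ for every $\xi$, which is the last claim of the lemma.

The trajectory thus lies in a compact set of safe configurations. There the $\Gamma_i$ lie between positive constants, so $-\dot E\ge\kappa_1\|\nabla E\|\|\dot{\mathbf p}\|$ for some $\kappa_1>0$. The energy is the sum of an analytic function and a semialgebraic $C^3$ function, so Lemma 8 applies at a limit point $\mathbf p^*$. Unless the trajectory is stationary, near $\mathbf p^*$ we obtain
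$$
-\frac d{dt}\big(E-E(\mathbf p^*)\big)^{1-\vartheta}\ge\kappa_2\|\dot{\mathbf p}\|,\qquad\kappa_2>0.
$$
Once the trajectory is close enough to $\mathbf p^*$, it cannot leave this neighborhood and has finite length. It therefore converges to $\mathbf p^*$, which is a critical point.

The last step follows [21]. Near a critical point the saturation is inactive and the vector field is $C^1$. Its linearization is $-\Gamma\nabla^2E$, with $\Gamma$ positive diagonal. This matrix has a positive eigenvalue whenever $\nabla^2E$ has a negative one. Apply Lemma 9 to the time-one map, and cover all such critical points by countably many of the resulting neighborhoods. A trajectory converging to one of them lies, at some integer time, in one of countably many null sets. The flow maps have locally Lipschitz inverses, so the corresponding initial configurations form a null set. ∎

*Proof of Lemma 5.* By (9), $\varepsilon\le a^{-14}$ and $h\ge a^{14}\varepsilon$. By Lemma 4 and $m\le(3/d_{\rm pts})^3$,
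$$
\langle p_i-q_k\rangle\le m+2\le\varepsilon^{-4}\quad\text{for all }i,k,\qquad\text{hence}\qquad h\le\varepsilon^{-4}.
$$
Let $w_*$ be the largest weight. Then $w_k=w_*(h_k/h)^{s(a+1)}$ and $w_*\ge nh^s/m\ge\varepsilon^{s+4}$. With (2), this gives
$$
H_i\ge w_*\varepsilon^{4s+8}\ge w_*\varepsilon^{6s}\ge\varepsilon^{8s},\qquad
\sum_{k\notin\mathcal A}w_k\le w_*\varepsilon^{10s-4}.\tag{19}
$$

*Part 1.* By Lemma 7, the first three derivatives of $K$ are bounded by $\varepsilon^{-s-4}$. By (18), the $k$-th term of $G$ is at most $2as^2\varepsilon^{-s-2}w_k\|\mathbf u\|^2\le\varepsilon^{-s-4}w_k\|\mathbf u\|^2$. Finally, (19) gives
$$
\varepsilon^{-s-4}\sum_{k\notin\mathcal A}w_k\le\varepsilon^{3s-8}\min_iH_i\le\tau .
$$

*Part 2.* For active $k$, $\langle p_i-q_k\rangle\ge h/2$. On the ball we therefore have $\langle x-q_k\rangle\ge(1-\frac1{2s})\langle p_i-q_k\rangle$, so
$$
\langle x-q_k\rangle^{-s-j}\le C\langle p_i-q_k\rangle^{-s-j},\qquad j=2,3.\tag{20}
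$$
The derivative bounds follow from Lemma 7, part 1 and $\tau\le H_i/h$. Lemma 7 also gives $\Delta U(p_i)\ge H_i/2-3\tau\ge3H_i/7$. Since $d\le3$, the largest eigenvalue is at least $H_i/7$.

*Part 3.* For one robot, (18) and (20) give $G\le2aH_j+\tau\le CaH_i$. For two robots and active $k$, the mean value theorem and (20) give
$$
\|\nabla K(p_j-q_k)-\nabla K(p_l-q_k)\|\le Cs^2\|p_j-p_l\|\langle p_i-q_k\rangle^{-s-2}.
$$
Insert this into $G$, and use $S_k\ge\langle p_i-q_k\rangle^{-s}$, $\langle p_i-q_k\rangle\ge h/2$ and part 1.

*Part 4.* The balls of radius $r/4$ about the contacts of a robot are disjoint and lie in a ball of radius $5r/4$, so there are at most $125$. Write $\nu=as$ and $y=(1-u)/(u-1/4)$, where $u=\|p_i-p_j\|^2/r^2$. Then $2^\nu\ge\varepsilon^{-10s}$ by (2), and
$$
|f'|=\tfrac43\nu y^{\nu-1}(1+y)^2,\qquad
f''=\tfrac43|f'|\Big((\nu-1)\frac{(1+y)^2}y+2(1+y)\Big),
$$
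$$
\xi^\top\nabla^2W(p_i-p_j)\xi=-\omega_{ij}+4f''\,(\xi^\top(p_j-p_i))^2/r^4 .
$$
Take the inner product of (7) with $p_i-q_1$ and sum over $i$. Since $\|\nabla K\|\le sK/\varepsilon$,
$$
\sum_{i<j}\omega_{ij}\|p_i-p_j\|^2\le\varepsilon^{-4}\sum_i\|\nabla U(p_i)\|\le\varepsilon^{-5}s\sum_kw_kS_k\le\varepsilon^{-10}.
$$
A contact with $y\ge2$ would alone contribute $2u|f'|>2^\nu\ge\varepsilon^{-10}$, so $y<2$.

If $1/2\le y<2$, then $f''\le7\nu|f'|$, and the claim follows from $14\nu\le B$. If $y<1/2$, then $4f''/r^2\le C\nu^22^{-\nu}\varepsilon^{-2}\le\varepsilon^{9s}\le\tau$ by (19), and the claim follows again. ∎

*Proof of Lemma 6.* By Theorem 1, the barrier term in (8) vanishes. Take $u_i=\alpha_ie_i$. Parts 1 and 2 of Lemma 5 give
$$
\frac18\sum_i\alpha_i^2H_i\le2a\sum_{k\in\mathcal A}\frac{w_k}{S_k}\Big(\sum_i\alpha_ie_i^\top\nabla K(p_i-q_k)\Big)^2 .
$$
Both sides are sums over $k\in\mathcal A$ with the positive weights $w_k$, so (12) holds for at least one $k$. Combining (12) with (18) and $S_k\ge h^{-s}$ gives (13). ∎

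## References

[1] M. M. Zavlanos and G. J. Pappas, "Dynamic assignment in distributed motion planning with local coordination," *IEEE Trans. Robot.*, vol. 24, no. 1, 2008.

[2] K. Solovey, J. Yu, O. Zamir, and D. Halperin, "Motion planning for unlabeled discs with optimality guarantees," in *Robotics: Science and Systems*, 2015.

[3] H. Wang and M. Rubenstein, "Shape formation in homogeneous swarms using local task swapping," *IEEE Trans. Robot.*, vol. 36, no. 3, 2020.

[4] C. S. Karagöz, H. I. Bozma, and D. E. Koditschek, "Coordinated navigation of multiple independent disk-shaped robots," *IEEE Trans. Robot.*, vol. 30, no. 6, 2014.

[5] G. Sun *et al.*, "Mean-shift exploration in shape assembly of robot swarms," *Nature Commun.*, vol. 14, 2023.

[6] C. L. Liu *et al.*, "Self-healing distributed swarm formation control using image moments," *IEEE Robot. Autom. Lett.*, 2024.

[7] J. Chen and H. Garcia de Marina, "Distributed shaping of robot swarms through spatial moments of arbitrary order," arXiv:2611.19272, 2026.

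[8] Y. Cai, Y. Gao, P. Li, W. Wang, G. Sun, and J. Lü, "Meanshift shape formation control using discrete mass distribution," arXiv:2602.00980, 2026.

[9] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan, "Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences," in *NeurIPS*, 2016.

[10] X. Wang, Z. Jiang, Z. Li, M. Liu, Y. Wang, and J. Yang, "Convergence and global optimality of Wasserstein–Fisher–Rao descent for Gaussian mixtures," arXiv:2611.14428, 2026.

[11] J. Cortés and F. Bullo, "Coordination and geometric optimization via distributed dynamical systems," *SIAM J. Control Optim.*, vol. 44, no. 5, 2005.

[12] F. Chen, Y. Cao, and W. Ren, "Distributed average tracking of multiple time-varying reference signals with bounded derivatives," *IEEE Trans. Autom. Control*, vol. 57, no. 12, 2012.

[13] T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theoret. Comput. Sci.*, vol. 38, 1985.

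[14] B. Zhang, "Generalized K-harmonic means: Dynamic weighting of data in unsupervised learning," in *SIAM Int. Conf. Data Mining*, 2001.

[15] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Netw.*, vol. 8, no. 5, 2000.

[16] C. I. Connolly, J. B. Burns, and R. Weiss, "Path planning using Laplace's equation," in *IEEE Int. Conf. Robot. Autom.*, 1990.

[17] N. Boumal, V. Voroninski, and A. S. Bandeira, "The non-convex Burer–Monteiro approach works on smooth semidefinite programs," in *NeurIPS*, 2016.

[18] T. Feder and D. H. Greene, "Optimal algorithms for approximate clustering," in *ACM Symp. Theory Comput.*, 1988.

[19] J. Bolte, A. Daniilidis, and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM J. Optim.*, vol. 17, no. 4, 2007.

[20] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

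[21] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.
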